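\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,float}
\usepackage{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{define}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\I{{\mathbb{I}}}
\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\F{{\mathcal{F}}}
\def\G{{\mathcal{G}}}
\def\ii{{\mathbf{i}}}
\def\wt{\widetilde}
\DeclareMathOperator{\AC}{AC}
\DeclareMathOperator{\AdvA}{AA}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Adversarial Parameters with Exponentially Small\\ Robustness Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

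\begin{abstract}
\noindent
In this paper, the existence theorem of Yu, Wang, and Gao for adversarial parameters is improved in two ways. Their theorem assumes low-dimensional hidden representations and lower bounds on derivatives. It keeps the accuracy of a DNN of depth $L$ and multiplies a linearized robustness measure by $O(1/L)$.
First, these assumptions are removed for wide networks. Consider any ReLU network of sufficiently large width $n$ with normalized layers, and any distribution on inputs whose average entry is bounded away from zero. It is proved that a change of $O(1/n)$ in each weight keeps the outputs almost unchanged on almost all samples, while \emph{every} such input comes within distance $O(3^{-L})$ of \emph{every} label. A change of $n^{-1+t}$ gives distance $n^{-\Omega(tL)}$. The order $1/n$ is optimal, and the latter distance is optimal up to the constant in the exponent.
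Second, at every width and under the original assumptions, the factor $O(1/L)$ is replaced by one which is exponentially small in $L$ when the hidden Jacobians stay bounded, with the accuracy kept exactly.

\vskip10pt\noindent
{\bf Keywords}.
Adversarial parameter attack, adversarial samples, robustness radius, expanding map, mathematical theory of DNN safety.
\end{abstract}

\section{Introduction}

A deep neural network (DNN) may classify normal samples correctly and still give wrong labels to inputs very close to them~\cite{S2013}. Adversarial training~\cite{M2017} and Lipschitz bounds are used to exclude such adversarial samples. The robustness so obtained belongs to one parameter set, and it is natural to ask whether it survives a small change of the parameters.

Yu, Wang, and Gao~\cite{YWG} showed that it may not. They called a small perturbation of the parameters \emph{adversarial} if it keeps the accuracy and removes the robustness, and they proved two kinds of existence results. For one hidden layer, they obtained adversarial samples for at least half of the normal samples \cite[Theorem 4.2]{YWG}. For $L$ hidden layers, their main result multiplies a gradient-based robustness measure by $O(1/L)$ \cite[Theorem 4.4 and Corollary 4.5]{YWG}.

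The second result does not produce an adversarial sample, because a large gradient may be confined to a tiny linear region. Both results need lower bounds on weights, activations, or derivatives. Both also hide the perturbation in directions orthogonal to all samples or to their hidden representations, so they do not apply when these have full dimension. In this paper, we remove these restrictions for wide networks and improve the dependence on the depth from polynomial to exponential.

\subsection{Contributions}

Let $\F_\Theta$ be a ReLU network with $L\ge2$ hidden layers of width $n$, scaled so that each layer has Lipschitz constant at most one (Definition \ref{def-norm}). Let $\Omega$ be the set of inputs in $[0,1]^n$ whose average entry is at least a fixed $\omega>0$.

The main result is Theorem \ref{th-1}. For any distribution on $\Omega$ and any $\delta>0$, if $n$ is large enough, then there is a $\Theta_a$ with $\|\Theta_a-\Theta\|_\infty=O(1/n)$ and the following properties. The outputs of $\F_{\Theta_a}$ and $\F_\Theta$ differ by at most $\delta$ with probability at least $1-\delta$. Every point of $\Omega$ is within distance $O(3^{-L})$ of a point with any prescribed label, so the adversarial accuracy at this radius is zero. The required width and the constant in $O(1/n)$ are polynomial in $L$, $1/\delta$, $1/\omega$, the number of labels, and the size of the biases. Nothing is assumed about the dimension of the samples, and no lower bound is imposed on weights, activations, or derivatives.

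With a perturbation of size $n^{-1+t}$, the radius becomes $n^{-t(L-1)/43}$ (Corollary \ref{cor-2}). Theorem \ref{th-2} gives the corresponding lower bounds. Perturbations below a constant multiple of $1/n$ preserve robustness. Also, for some distributions, no network of the same architecture is accurate and yet non-robust at radius $n^{-CL}$, where $C$ is an absolute constant and $n$ is large.

Finally, Theorems \ref{th-3} and \ref{th-4} return to the setting of \cite{YWG}, with arbitrary width, arbitrary perturbation size, and exactly equal accuracy. For one sample, the robustness measure decays exponentially in $L$ under fewer assumptions. For a distribution, the depth term in the bound of \cite{YWG} is improved by a factor of at least $n$ under the same assumptions, and the decay is exponential if the hidden Jacobians stay bounded.

\subsection{Related work}

{\bf Parameter perturbation attacks.}
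The closest work is \cite{YWG}. Its conference version \cite{YWG2} reports nearly perfect adversarial parameters under the $L_\infty$ and $L_0$ norms, subject to conditions. All theorem numbers and quantitative comparisons below refer to \cite{YWG}; the hypotheses of \cite{YWG2} have not been compared with ours in detail. Stealth attacks \cite{stealth} change the output at a trigger input and keep it on a validation set. Evans and Tanner \cite{ET} study the smallest weight perturbation causing a given change of output.

{\bf Backdoors.}
The idea of reserving a few neurons in each layer for a malicious computation comes from subnet replacement \cite{Qi} and handcrafted backdoors \cite{Hong}. Choudhary et al.\ \cite{Ch} relay an optimized trigger through sparse perturbations, under an orthogonality condition on clean embeddings. Goldwasser et al.\ \cite{GKVZ} make every input vulnerable, either by adding a signature-verifying circuit or by tampering with the training of random-feature models; see also \cite{BRV}. The last three papers prove undetectability, which is not claimed here. Our question is how little the weights of a given network must move, and how small the robustness radius can then become.

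{\bf Existence of adversarial samples.}
Adversarial samples are known to exist for random networks \cite{BBC,MW} and for specially constructed classification problems \cite{BHV}. Bastounis et al.\ \cite{Bast2} construct distributions with pairs of accurate networks whose parameters are arbitrarily close, one robust and one unstable on nearly half of the data. Soleymani et al.\ \cite{Sol} construct batch-normalized networks whose Lipschitz constants are exponential in the depth. In Theorem \ref{th-1}, both the network and the distribution are given in advance.

{\bf Methods.}
That depth can create exponentially many oscillations is well known from the work of Telgarsky \cite{Tel}. We need such oscillations near every point, in the presence of interference from the original network. For this we use an expanding circle map and the invariant cone method of hyperbolic dynamics \cite{KH}. The proofs of Theorems \ref{th-3} and \ref{th-4} take two ideas from \cite{YWG}: perturbations that annihilate the hidden representations, and averaging over signs.

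\section{Adversarial parameters}
\label{sec-def}

In this section, we fix the networks and the robustness measures.

\subsection{Normalized DNNs}

Write $\I=[0,1]$, $[n]=\{1,\ldots,n\}$, and $\sigma(t)=\max\{t,0\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_\infty$ is the largest absolute value of an entry. For $m,n\ge2$, consider the network $\F=\F_\Theta:\I^n\to\R^m$ given by
\begin{equation}
\label{eq-dnn}
x_0=x,\qquad z_l=W_lx_{l-1}+b_l,\quad x_l=\sigma(z_l)\quad(l\in[L]),\qquad \F(x)=W_{L+1}x_L+b_{L+1},
\end{equation}
where $W_l\in\R^{n\times n}$ for $l\in[L]$, $W_{L+1}\in\R^{m\times n}$, and $\Theta=\{W_l,b_l\}_{l=1}^{L+1}$. This is the deep model of \cite[Section 4.2]{YWG}, with biases allowed.

\begin{define}
\label{def-norm}
The network \eqref{eq-dnn} is {\em $B$-normalized} if $\|W_l\|\le1$ for $l\in[L]$, every row of $W_{L+1}$ has norm at most $1/\sqrt n$, and
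$$1+\frac1{\sqrt n}\sum_{l=1}^L\|b_l\|+\|b_{L+1}\|_\infty\le B.$$
\end{define}

For such a network and $x,x'\in\I^n$, we have
\begin{equation}
\label{eq-basic}
\|z_l\|\le B\sqrt n,\qquad \|\F(x)\|_\infty\le B,\qquad \|\F(x)-\F(x')\|_\infty\le\|x-x'\|_\infty.
\end{equation}

\begin{remark}
\label{rem-scale}
Every network can be normalized without changing its labels. Choose positive numbers $K_l\ge\|W_l\|$ for $l\in[L]$, and a positive $K_{L+1}$ at least $\sqrt n$ times the largest row norm of $W_{L+1}$. Replace $W_l$ by $W_l/K_l$ and $b_l$ by $b_l/(K_1\cdots K_l)$. The new network is $B$-normalized for some $B$ and computes $\F/(K_1\cdots K_{L+1})$. Without biases, one can take $B=1$.
\end{remark}

\subsection{Accuracy and robustness}

We say that $\F$ gives label $j$ to $x$ if $\F_j(x)>\F_i(x)$ for all $i\ne j$. Normal samples follow a distribution $D_x$, and $l_x$ is the true label of $x$. The margin of $x$ is $\mu(x)=\F_{l_x}(x)-\max_{j\ne l_x}\F_j(x)$. The accuracy and the adversarial accuracy are
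\begin{align*}
\AC(\F,D_x)&=P_{x\sim D_x}(\mu(x)>0),\\
\AdvA(\F,D_x,\epsilon)&=P_{x\sim D_x}(\F\hbox{ gives label $l_x$ to all $x'\in\I^n$ with }\|x'-x\|_\infty\le\epsilon).
\end{align*}
By \eqref{eq-basic}, a normalized network satisfies $\AdvA(\F,D_x,\epsilon)\ge P_{x\sim D_x}(\mu(x)>2\epsilon)$. Thus the networks to be attacked include certifiably robust ones.

Suppose that passing from $\Theta$ to $\Theta_a$ multiplies the accuracy by $\gamma_1$ and a robustness measure by $\gamma_2$. Following \cite{YWG}, the \emph{adversarial rate} of $\Theta_a$ is $\min\{\gamma_1,1\}(1-\min\{\gamma_2,1\})$.

The results of \cite{YWG} for deep networks use two linearized measures:
\begin{equation}
\label{eq-R}
R(\F,x)=\min_{j\ne l_x}\frac{\sigma(\F_{l_x}(x)-\F_j(x))^2}{\|\nabla\F_{l_x}(x)-\nabla\F_j(x)\|^2},\qquad
R(\F,D_x)=\frac{\E_x\,\sigma(\mu(x))^2}{\E_x\max_{j\ne l_x}\|\nabla\F_{l_x}(x)-\nabla\F_j(x)\|^2}.
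\end{equation}
As in that paper, derivatives are taken with $\sigma'(0)=0$. So the Jacobian of $x_l$ with respect to $x$ is $J_l(x)=\Sigma_lW_l\cdots\Sigma_1W_1$, where $\Sigma_l=\diag(\sign(x_l))$.

\section{Algorithm}
\label{sec-alg}

In this section, we describe the attack used for the main theorem. A small fraction of the neurons in each layer is made to carry one complex number $y$. Each layer approximately keeps $|y|$ and multiplies $\arg y$ by an integer $q$. Unlike a sawtooth map, this map has no turning points, so interference from the original weights cannot flatten it anywhere. The output layer reacts only when $\arg y$ lies in one of $m$ short arcs. Few samples fall in these arcs, but a very short path from any input crosses all of them.

\subsection{Constants and linear maps}

Let $L\ge2$, $\delta\in(0,1)$, and $0<\epsilon\le\omega\le1/3$. Let $\avg(x)$ be the average of the entries of $x$, and put
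$$\Omega=\{x\in\I^n\,|\,\avg(x)\ge\omega\}.$$
Let $q\ge4$ be the least even integer with $(q-1)^{L-1}\ge80/\epsilon$, and put
\begin{equation}
\label{eq-pM}
p=4\lceil10^4q^4LmB^2/\delta^2\rceil,\qquad M=\lceil p^7/\omega^2\rceil.
\end{equation}
These numbers do not depend on $n$. For $n\ge M$, put
$$k=\lfloor n/M\rfloor,\qquad \tau=\sqrt{pk/n},\qquad \nu=2B/\tau,\qquad T=4p^2\nu/\omega.$$
Since $n/(2M)\le k\le n/M$, we have
\begin{equation}
\label{eq-tau}
p/M\le2\tau^2,\qquad 1/\sqrt M\le\tau\le\omega/p^3.
\end{equation}

Let $\ii=\sqrt{-1}$ and $\varphi_j=2\pi j/p$, with indices $j$ read modulo $p$. For $h\in\R^n$, $y\in\C$, and $g\in\R^p$, define the real-linear maps
\begin{align*}
y_0(h)&=\frac Tn\Big(\sum_{i\le n/2}h_i+\ii\sum_{i>n/2}h_i\Big),&
s(y)&=\big(\re(ye^{-\ii\varphi_j})\big)_{j\in[p]},\\
Y(g)&=\frac{\kappa}{p}\sum_{j=1}^pe^{\ii q\varphi_j}g_j,&
Q_j(g)&=g_{j-1}+g_{j+1}-2\cos(2\pi/p)\,g_j,
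\end{align*}
where $\kappa=(-1)^{q/2+1}\pi(q^2-1)$. Let $\mathcal A_j\subset\R/\pi\Z$ be the open arc with center $\varphi_j+\pi/2$ and length $4\pi/p$. The $p/4$ arcs $\mathcal A_2,\mathcal A_4,\ldots,\mathcal A_{p/2}$ are disjoint.

\subsection{The perturbed weights}

Fix $k$ disjoint blocks of $M$ indices in $[n]$. Independently for each $l\in[L]$ and each block, draw a uniformly random ordered list of $p$ distinct indices from the block, and put the $j$-th one into a set $G_{l,j}$. Then $G_{l,1},\ldots,G_{l,p}$ are disjoint groups of $k$ neurons in layer $l$. Let $U_l$ be their union, and let $E_l\in\{0,1\}^{n\times p}$ have their indicator vectors as columns. The matrix $P_l=E_lE_l^\top/k$ is an orthogonal projection.

For $l\in[L-1]$, obtain $V_l$ by truncating each entry of $W_{l+1}E_l$ to $[-\sqrt M,\sqrt M]$. Put
$$N_l=W_{l+1}E_l-V_l,\qquad \eta_l=\frac{\|N_l\|_F}{\sqrt k},\qquad w(x)=\frac1{\sqrt n}\sum_{l=1}^L\big\|z_l|_{U_l}\big\|.$$
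Here $V_l$ is the part of the influence of the groups on the next layer that we can afford to cancel, and $N_l$ is the remainder. The number $w(x)$ measures how much the original network uses the groups at $x$.

\begin{algorithm}[H]
\caption{Attack by angle multiplication}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE A $B$-normalized network of width $n\ge M$ and a distribution $D_x$ on $\Omega$.
\ENSURE $\Theta_a=\{\wt W_l,b_l\}_{l=1}^{L+1}$.
\STATE Draw the groups until $\sum_{l=1}^{L-1}\eta_l\le12L\tau$ and $\E_xw(x)\le5LB\tau$.
\STATE Define $\wt W_1h=W_1h+E_1s(y_0(h))$ for $h\in\R^n$.
\STATE Define $\wt W_{l+1}h=W_{l+1}h-V_lE_l^\top h/k+E_{l+1}s(Y(E_l^\top h/k))$ for $l\in[L-1]$.
\STATE Let $\wt x_l$ be the output of the $l$-th perturbed layer, and put $y_l=Y(E_l^\top\wt x_l/k)$.
\STATE Let $j_1,\ldots,j_m$ be the $m$ indices $j\in\{2,4,\ldots,p/2\}$ with the smallest values of $P_{x\sim D_x}(\arg y_{L-1}\in\mathcal A_j)$.
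\STATE Define $\wt W_{L+1}h=W_{L+1}(I-P_L)h+\frac\tau p\big(Q_{j_i}(E_L^\top h/k)\big)_{i\in[m]}$.
\end{algorithmic}
\end{algorithm}

Each draw in step 1 succeeds with probability at least $1/3$ by Lemma \ref{lm-group}. The argument in step 5 is defined because $y_{L-1}\ne0$ on $\Omega$ by Lemma \ref{lm-size}.

\section{Existence and limits of adversarial parameters}
\label{sec-t}

In this section, we state the results. The theorems are proved in section \ref{sec-p}.

\subsection{Adversarial parameters with zero adversarial accuracy}

\begin{theorem}
\label{th-1}
Let $L\ge2$, $\delta\in(0,1)$, and $0<\epsilon\le\omega\le1/3$, and let $M$ be given by \eqref{eq-pM}. Let $\F_\Theta$ be any $B$-normalized network of width $n\ge M$, and let $D_x$ be any distribution on $\Omega$. Then Algorithm \ref{alg} gives a parameter set $\Theta_a$ with the following properties.
\begin{description}
\item[(1)] $\|\Theta_a-\Theta\|_\infty\le4M^{3/2}/n$. The biases are unchanged, and at most a fraction $\delta$ of the entries of each weight matrix is changed.
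\item[(2)] $P_{x\sim D_x}(\|\F_{\Theta_a}(x)-\F_\Theta(x)\|_\infty\le\delta)\ge1-\delta$.
\item[(3)] For every $x\in\Omega$ and every $i\in[m]$, there is an $x'\in\Omega$ with $\|x'-x\|_\infty\le\epsilon$ to which $\F_{\Theta_a}$ gives label $i$.
\end{description}
\end{theorem}

A sample with margin larger than $2\delta$ keeps its label when each output moves by at most $\delta$. This gives the first corollary, in which $\mu$ is the margin of $\F_\Theta$.

\begin{cor}
\label{cor-1}
In Theorem \ref{th-1},
$$\AdvA(\F_{\Theta_a},D_x,\epsilon)=0,\qquad \AC(\F_{\Theta_a},D_x)\ge P_{x\sim D_x}(\mu(x)>2\delta)-\delta.$$
If $\AdvA(\F_\Theta,D_x,\epsilon)>0$, then the adversarial rate of $\Theta_a$ is at least
$$1-\frac{\delta+P_{x\sim D_x}(0<\mu(x)\le2\delta)}{\AC(\F_\Theta,D_x)}.$$
\end{cor}

The radius $\epsilon$ enters $M$ only through $q=O(\epsilon^{-1/(L-1)})$. With the other quantities fixed, $M^{3/2}=O(q^{42})$. Taking $q=4$ and $q=O(n^{t/43})$, respectively, gives the following rates.

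\begin{cor}
\label{cor-2}
Properties (2) and (3) can be obtained in each of the following regimes.
\begin{description}
\item[(a)] $\epsilon=80\cdot3^{1-L}$, provided this is at most $\omega$, and $\|\Theta_a-\Theta\|_\infty\le\Gamma/n$ for all $n\ge\Gamma$. Here $\Gamma$ is bounded by a fixed polynomial in $L,m,B,1/\delta,1/\omega$.
\item[(b)] $\epsilon=n^{-t(L-1)/43}$ and $\|\Theta_a-\Theta\|_\infty\le n^{-1+t}$. Here $t\in(0,1)$ and $L,m,B,\delta,\omega$ are fixed, and $n$ is sufficiently large.
\end{description}
\end{cor}

\begin{remark}
The entries of an orthogonal hidden matrix have root mean square $1/\sqrt n$, and the change in (1) is $O(1/\sqrt n)$ times this size. In the output layer, the change is small in absolute terms only. This is unavoidable if every label is to be reached: when the weights and bias of one output exceed those of another by $2\gamma$, no perturbation of size $\gamma$ ever produces the second label.
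\end{remark}

\begin{remark}
\label{rem-limit}
By Remark \ref{rem-scale}, Theorem \ref{th-1} also applies to networks that are not normalized. The entries of $W_l$ then move by at most $4K_lM^{3/2}/n$, and the output error in (2) is $\delta K_1\cdots K_{L+1}$. So $\delta$ must be small compared with the margin divided by this product. The constants in \eqref{eq-pM} have not been optimized, and the widths they require are far beyond those used in practice.
\end{remark}

\subsection{Lower bounds for the perturbation and the radius}

The first part of the next theorem is a standard perturbation estimate, of the kind used in \cite{NBS}. We include it for comparison with Theorem \ref{th-1}.

\begin{theorem}
\label{th-2}
{\bf (1)} Let $\F_\Theta$ be $B$-normalized, and let $x$ have margin at least $\mu>0$. If
$$\|\Theta_a-\Theta\|_\infty\le\frac{\mu}{20B(L+1)n},$$
then $\F_{\Theta_a}$ gives label $l_x$ to all $x'\in\I^n$ with $\|x'-x\|_\infty\le\mu/4$.

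{\bf (2)} Let $D_x$ be uniform on an axis-parallel cube of side $h$ in $\I^n$. Let $\delta\in(0,1)$ and $N=\lceil2n(Ln+m^2)/\delta\rceil$. Then every network \eqref{eq-dnn}, with arbitrary parameters, satisfies
$$\AdvA(\F,D_x,hN^{-L-2})\ge\AC(\F,D_x)-\delta.$$
\end{theorem}

By (1), the order $1/n$ in Theorem \ref{th-1} cannot be lowered when the margins are bounded below and $\epsilon$ is a small constant. By (2), the radius in Corollary \ref{cor-2}(b) cannot be replaced by $o(n^{-2L-4})$, whatever the size of the perturbation.

\begin{remark}
Some loss of accuracy is necessary for general distributions. Suppose that $D_x$ is uniform on a cube of side larger than $2\epsilon$ in $\Omega$, on which the true label is constant and $\F_\Theta$ is correct. Property (3) at the center of the cube gives a nonempty open set of errors inside it.

Inputs near the origin must also be excluded. If $W_1=0$ and $b_1=(-1,\ldots,-1)$, then every network within distance $\Gamma/n\le1/2$ of $\Theta$ is constant on $\{x\in\I^n\,|\,\avg(x)\le1/(2\Gamma)\}$.
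\end{remark}

\subsection{Exponential decay with equal accuracy}

In this section, the biases are zero, as in \cite[Section 4.2]{YWG}. The width is arbitrary, and no normalization is assumed. We first consider one sample.

\begin{theorem}
\label{th-3}
Suppose that $\F_\Theta$ classifies $x$ correctly and that the following conditions hold.
\begin{description}
\item[$C_1$.] $\|\nabla\F_i(x)\|\le\sqrt A$ for $i\in[m]$.
\item[$C_2$.] Some column of $J_L(x)$ has $L_1$ distance at least $\Delta>0$ from the line $\R x_L$.
\end{description}
Then for each $\gamma>0$ there is a $\Theta_a$ with $\|\Theta_a-\Theta\|_\infty\le\gamma$, $\F_{\Theta_a}(x)=\F_\Theta(x)$, and
$$\frac{R(\F_{\Theta_a},x)}{R(\F_\Theta,x)}\le\frac{A}{\gamma^2(\Delta^{1/L}+\gamma)^{2L}}\le\frac{A}{\gamma^2\min\{\Delta,1\}^2}\,(1+\gamma)^{-2L}.$$
\end{theorem}

\begin{remark}
The ratio obtained in \cite[Theorem 4.3]{YWG} is of order $1/L$. The proof there uses, for every $l$, a column of $J_l(x)$ of length at least $b$ whose angle with the line $\R x_l$ is at least $\alpha$. The case $l=L$ alone gives our $C_2$ with $\Delta=b\sin\alpha$. The conditions on the other layers and the lower bound on the backward derivatives are not needed.
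\end{remark}

For distributions, we use the conditions of \cite[Theorem 4.4]{YWG} in the uniform form of \cite[Corollary 4.5]{YWG}.

\begin{theorem}
\label{th-4}
Let $D_x$ be a distribution on $S\subset\I^n$. Let $c,d>0$ and $\chi=\alpha+\beta-1>0$, and suppose that the following conditions hold for each $l\in[L]$.
\begin{description}
\item[$C_1$.] $\|\nabla\F_i(x)\|\le\sqrt A$ for $x\in S$ and $i\in[m]$.
\item[$C_2$.] With probability at least $\alpha$, for all $j\ne l_x$, every entry of the gradient of $\F_{l_x}-\F_j$ with respect to $x_l$ has absolute value at least $c$.
\item[$C_3$.] $P_{x\sim D_x}(\|v^\top J_l(x)\|_\infty\ge d\|v\|_\infty)\ge\beta$ for each $v\in\R^n$.
\item[$C_4$.] The vectors $x_l$, for $x\in S$, lie in a proper subspace of $\R^n$, and each has at least $n_+$ nonzero entries.
\end{description}
Put $H=\max_{l\in[L],\,x\in S}\|J_l(x)\|$. Then for each $\gamma>0$ there is a $\Theta_a$ with $\|\Theta_a-\Theta\|_\infty\le\gamma$, $\F_{\Theta_a}=\F_\Theta$ on $S$, and
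$$R(\F_{\Theta_a},D_x)\le\frac{4A}{4A+\Xi}\,R(\F_\Theta,D_x),\qquad
\Xi=n_+c^2H^2\Big[\Big(1+\frac{\gamma^2d^2}{H^2}\Big)^{\chi(L-1)}-1\Big].$$
\end{theorem}

\begin{remark}
The number $H$ is finite, since there are finitely many activation patterns. In \cite[Corollary 4.5]{YWG}, the place of $\Xi$ is taken by $\gamma_{low}(\gamma cd)^2\chi(L-1)$ plus two terms independent of $L$. The proof there uses $\gamma_{low}$ as the proportion $n_+/n$ of active neurons. If $\chi(L-1)\ge1$, Bernoulli's inequality gives
$$\Xi\ge n_+(\gamma cd)^2\chi(L-1)$$
for every value of $H$, which is $n$ times that depth term. If $H$ is bounded independently of $L$, as $A$ is, then $\Xi$ grows exponentially. The depth needed for adversarial rate $1-\rho$ then falls from $O(1/\rho)$ to $O(\log(1/\rho))$.
\end{remark}

\section{Proofs of the theorems in section \ref{sec-t}}
\label{sec-p}

\subsection{Proof of Theorem \ref{th-1}}

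We first prove four lemmas. Numerical inequalities follow from \eqref{eq-tau} and $p\ge40000\,q^4LmB^2/\delta^2$.

\begin{lemma}
\label{lm-group}
With probability at least $1/3$, the groups satisfy $\sum_{l=1}^{L-1}\eta_l\le12L\tau$ and $\E_xw(x)\le5LB\tau$.
\end{lemma}
\begin{proof}
Each index belongs to $U_l$ with probability at most $p/M\le2\tau^2$. By \eqref{eq-basic}, $\E\|z_l|_{U_l}\|^2\le2\tau^2B^2n$ for each $x$. So the expectation of $\E_xw(x)$ over the groups is at most $\sqrt2LB\tau$.

Fix $l$ and $j$, and let $X$ be an entry of the $j$-th column of $W_{l+1}E_l$. It is a sum of $k$ independent variables, each a uniformly chosen entry from one block of a row of $W_{l+1}$. This row has norm at most one. Hence the centered summands are bounded by $2$, and their variances add up to at most $1/M$. Therefore
$$\E(X-\E X)^4\le4/M+3/M^2\le7/M.$$
Since $\sigma(t-\sqrt M)\le t^2/(4\sqrt M)$, the corresponding entry of $N_l$ has absolute value
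$$\sigma(|X|-\sqrt M)\le|\E X|+\frac{(X-\E X)^2}{4\sqrt M}.$$
Its second moment is thus at most $2(\E X)^2+1/M^2$.

The means $\E X$ in this column form the vector $W_{l+1}u/M$, where $u$ is the indicator of the union of the blocks. This vector has squared norm at most $n/M^2$. It follows that $\E\|N_l\|_F^2\le3pn/M^2$, and
$$\E\eta_l^2\le3\tau^2\Big(\frac n{kM}\Big)^2\le12\tau^2.$$
So $\E\eta_l\le4\tau$. By Markov's inequality, each of the two required bounds fails with probability at most $1/3$.
\end{proof}

For a real vector $z$, write $1[z>0]$ for its vector of indicators. Write $\odot$ for the entrywise product.

\begin{lemma}
\label{lm-angle}
Let $y=\rho e^{\ii\theta}$ with $\rho>0$, and let $v=(\alpha+\ii\beta)e^{\ii\theta}$ with $\alpha,\beta\in\R$. Then
$$\big|Y(1[s(y)>0]\odot s(v))-(\alpha+\ii q\beta)e^{\ii q\theta}\big|\le20q^3|v|/p.$$
In particular, taking $v=y$ gives $|Y(\sigma(s(y)))-\rho e^{\ii q\theta}|\le20q^3\rho/p$.
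\end{lemma}
\begin{proof}
The first term is $\frac\kappa p\sum_jf(\varphi_j)$, where
$$f(\theta+u)=e^{\ii q\theta}e^{\ii qu}\,1[\cos u>0]\,(\alpha\cos u+\beta\sin u).$$
Since $q$ is even, direct integration gives $\int_{-\pi/2}^{\pi/2}e^{\ii qu}\cos u\,du=2\pi/\kappa$. Integration by parts then gives $\int_{-\pi/2}^{\pi/2}e^{\ii qu}\sin u\,du=2\pi\ii q/\kappa$. So $\kappa$ times the mean of $f$ over a period is $(\alpha+\ii q\beta)e^{\ii q\theta}$.

The total variation of $f$ over a period is at most $(\pi(q+1)+2)|v|\le5q|v|$. Its average over $p$ equally spaced points therefore differs from its mean by at most $5q|v|/p$. Finally, $|\kappa|\le4q^2$.
\end{proof}

We now separate the signal from the rest of the perturbed network. For an input $x$, write $y_0=y_0(x)$. For $l\in[L]$, put $s_l=s(y_{l-1})\in\R^p$ and $g_l=E_l^\top\wt x_l/k\in\R^p$, so that $y_l=Y(g_l)$. Define $\zeta_l,r_l\in\R^n$ by
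$$\wt W_l\wt x_{l-1}+b_l=\zeta_l+E_ls_l,\qquad r_l=\sigma(\zeta_l+E_ls_l)-\sigma(E_ls_l),$$
where $\wt x_0=x$. Then $\zeta_1=z_1$, $\|r_l\|\le\|\zeta_l\|$, and $\wt x_l=E_l\sigma(s_l)+r_l$. Since $P_l\wt x_l=E_lg_l$ and $(I-P_l)E_l=0$, step 3 of the algorithm gives
\begin{align}
g_l&=\sigma(s_l)+E_l^\top r_l/k&&(l\in[L]),\label{eq-g}\\
\zeta_{l+1}&=W_{l+1}(I-P_l)r_l+N_lg_l+b_{l+1}&&(l\in[L-1]).\label{eq-zeta}
\end{align}
For $r\in\R^n$, put $\|r\|_*=\|r\|/\sqrt{pk}=\|r\|/(\tau\sqrt n)$. For all $r\in\R^n$, $g\in\R^p$, and $y\in\C$, we have
\begin{equation}
\label{eq-norms}
\Big\|\frac{E_l^\top r}k\Big\|\le\sqrt p\,\|r\|_*,\quad
|Y(g)|\le\frac{4q^2\|g\|}{\sqrt p},\quad
\|N_lg\|_*\le\frac{\eta_l\|g\|}{\sqrt p},\quad
\|s(y)\|\le\sqrt p\,|y|.
\end{equation}
Write $y_l=\rho_le^{\ii\theta_l}$ with $\rho_l=|y_l|$.

\begin{lemma}
\label{lm-size}
For every $x\in\Omega$,
\begin{align}
&\|\zeta_l\|_*\le\nu,\qquad p^2\nu\le\rho_{l-1}\le2T&&(l\in[L]),\label{eq-size}\\
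&|y_l-\rho_{l-1}e^{\ii q\theta_{l-1}}|\le21q^3\rho_{l-1}/p&&(l\in[L-1]),\label{eq-step}
\end{align}
and $\sum_{l=1}^{L-1}\|N_lg_l\|\le\delta\sqrt n/4$.
\end{lemma}
\begin{proof}
The real and imaginary parts of $y_0$ are nonnegative and add up to $T\avg(x)$. Hence $2p^2\nu\le\omega T/\sqrt2\le\rho_0\le T$. We prove by induction on $l\in[L]$ that
$$\|\zeta_l\|_*\le\nu,\qquad|\rho_{l-1}-\rho_0|\le\frac{l-1}{2L}\rho_0.$$
These bounds imply \eqref{eq-size}. For $l=1$, they follow from \eqref{eq-basic}.

Suppose that they hold up to an index $l<L$. For $j\le l$, \eqref{eq-g} and \eqref{eq-norms} give $\|g_j\|\le\sqrt p(2T+\nu)\le3\sqrt p\,T$. Thus
$$\frac1{\sqrt n}\sum_{j\le l}\|N_jg_j\|\le3\tau T\sum_{j\le l}\eta_j\le36L\tau^2T=\frac{288LBp^2\tau}\omega\le\frac{288LB}p\le\frac\delta4.$$
By \eqref{eq-zeta}, $\|\zeta_{j+1}\|\le\|\zeta_j\|+\|b_{j+1}\|+\|N_jg_j\|$, and also $\|\zeta_1\|\le\sqrt n+\|b_1\|$. Summing gives $\|\zeta_{l+1}\|\le(B+\delta/4)\sqrt n$, so $\|\zeta_{l+1}\|_*\le\nu$.

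By Lemma \ref{lm-angle}, \eqref{eq-g}, and \eqref{eq-norms}, the left side of \eqref{eq-step} is at most $20q^3\rho_{l-1}/p+4q^2\nu$. Since $\nu\le\rho_{l-1}/p^2$, this proves \eqref{eq-step}. In particular, $|\rho_l-\rho_{l-1}|\le42q^3\rho_0/p\le\rho_0/(2L)$, which completes the induction. The last assertion is the displayed bound for $l=L-1$.
\end{proof}

Estimate \eqref{eq-step} controls values only, so it does not give oscillation at small scales. The next lemma obtains this from a bound on derivatives.

\begin{lemma}
\label{lm-wind}
For every $x\in\Omega$ and every $\psi\in\R/\pi\Z$, there is an $x'\in\Omega$ with $\|x'-x\|_\infty\le\epsilon$ at which $\theta_{L-1}\equiv\psi\pmod\pi$.
\end{lemma}
\begin{proof}
Among the index sets $\{i\le n/2\}$ and $\{i>n/2\}$, choose one on which the entries of $x$ have the smaller sum, and let $u$ be its indicator vector. Since $\avg(u)\ge1/3\ge\omega$, the segment $x+t(u-x)$, $0\le t\le\epsilon$, lies in $\Omega$ and within distance $\epsilon$ of $x$.

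Along this segment, all pre-activations and all of $y_l,s_l,\zeta_l,r_l,g_l$ are continuous and piecewise affine in $t$. A dot denotes the derivative in $t$. For a continuous piecewise affine function $f$, the derivative of $\sigma(f)$ is $1[f>0]\dot f$ at all but finitely many points. We omit these exceptional points below. By \eqref{eq-size}, the angles $\theta_0,\ldots,\theta_{L-1}$ can be chosen continuous and piecewise smooth. Write
$$\dot y_l=(\alpha_l+\ii\beta_l)e^{\ii\theta_l},\qquad\hbox{so that}\qquad\beta_l=\rho_l\dot\theta_l.$$

The quantity $\rho_0\beta_0=\im(\overline{y_0}\,\dot y_0)$ equals the constant $\im(\overline{y_0(x)}\,y_0(u))$. By the choice of $u$, its absolute value is at least $(T\avg(x)/2)(T/3)$. Also $\rho_0\le T(\avg(x)+\epsilon)\le2T\avg(x)$. After reversing the direction of the segment if necessary, we have $\beta_0\ge T/12$ throughout.

We prove by induction on $l\in[L]$ that
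\begin{equation}
\label{eq-cone}
\beta_{l-1}\ge(q-1)^{l-1}\beta_0,\qquad|\dot y_{l-1}|\le12\beta_{l-1},\qquad\|\dot\zeta_l\|_*\le24\beta_{l-1}/\sqrt p.
\end{equation}
For $l=1$, this follows from $|\dot y_0|\le T$ and $\|\dot\zeta_1\|_*\le1/\tau\le2T/\sqrt p$. Suppose that \eqref{eq-cone} holds for some $l<L$, and abbreviate $\alpha=\alpha_{l-1}$, $\beta=\beta_{l-1}$.

We first bound the interference. We have
$$\dot r_l=1[\zeta_l+E_ls_l>0]\odot\dot\zeta_l+\big(1[\zeta_l+E_ls_l>0]-1[E_ls_l>0]\big)\odot E_l\dot s_l.$$
The second term can be nonzero only at indices $i\in G_{l,j}$ with $|(\zeta_l)_i|\ge|(s_l)_j|$. We count these indices in two classes.
\begin{itemize}
\item If $|(s_l)_j|<\rho_{l-1}/p$, then $|\cos(\theta_{l-1}-\varphi_j)|<1/p$. So $\varphi_j$ lies in one of two arcs of length $\pi/p$. This happens for at most two values of $j$, which account for at most $2k$ indices.
\item Every other such index has $|(\zeta_l)_i|\ge\rho_{l-1}/p\ge p\nu$. Since $\|\zeta_l\|^2\le pk\nu^2$, there are at most $k/p$ of these.
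\end{itemize}
Thus the second term has at most $4k$ nonzero entries, each bounded by $|\dot y_{l-1}|\le12\beta$. Therefore
\begin{equation}
\label{eq-rdot}
\|\dot r_l\|_*\le48\beta/\sqrt p.
\end{equation}

Next we follow the signal. By \eqref{eq-g}, $\dot g_l=1[s_l>0]\odot s(\dot y_{l-1})+E_l^\top\dot r_l/k$. Lemma \ref{lm-angle}, \eqref{eq-norms}, and \eqref{eq-rdot} give
$$|\dot y_l-(\alpha+\ii q\beta)e^{\ii q\theta_{l-1}}|\le(240q^3/p+192q^2/\sqrt p)\beta.$$
By \eqref{eq-step}, $|e^{\ii\theta_l}-e^{\ii q\theta_{l-1}}|\le42q^3/p$. Since $|\alpha+\ii q\beta|\le12q\beta$ and $\sqrt p\ge200q^2$, we obtain
$$|(\alpha_l+\ii\beta_l)-(\alpha+\ii q\beta)|\le\Big(\frac{240q^3}p+\frac{504q^4}p+\frac{192q^2}{\sqrt p}\Big)\beta\le\beta.$$
Hence $\beta_l\ge(q-1)\beta\ge3\beta$ and $|\alpha_l|\le13\beta$. It follows that $|\dot y_l|\le13\beta+\beta_l\le12\beta_l$.

Finally, $\eta_l\le12L\tau\le1/\sqrt p$. So \eqref{eq-zeta}, \eqref{eq-norms}, and \eqref{eq-rdot} give
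$$\|\dot\zeta_{l+1}\|_*\le\|\dot r_l\|_*+\eta_l(|\dot y_{l-1}|+\|\dot r_l\|_*)\le61\beta/\sqrt p\le24\beta_l/\sqrt p.$$
This completes the induction.

By \eqref{eq-cone} and \eqref{eq-size},
$$\dot\theta_{L-1}=\frac{\beta_{L-1}}{\rho_{L-1}}\ge\frac{(q-1)^{L-1}}{24}\ge\frac{80}{24\epsilon}>\frac\pi\epsilon.$$
So $\theta_{L-1}$ increases by more than $\pi$ along the segment, and it takes every value modulo $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-1}]
{\bf Property (1).} The entries of $W_1$ move by at most $T/n$, and \eqref{eq-tau} gives $T\le8p^2B\sqrt M/\omega\le M$. The entries of $W_2,\ldots,W_L$ move by at most $(\sqrt M+4q^2/p)/k\le2\sqrt M/k$. Each entry of $W_{L+1}P_L$ has absolute value at most $\sqrt{k/n}/k\le1/k$, so the entries of $W_{L+1}$ move by at most $(1+2\tau/p)/k\le3/k$. Since $1/k\le2M/n$, all these bounds are at most $4M^{3/2}/n$.

Only the rows of $W_1$ in $U_1$ and the columns of $W_{l+1}$ in $U_l$ are changed. They make up a fraction $\tau^2\le\delta$ of each matrix.

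\medskip\noindent
{\bf The output of the perturbed network.} For $x\in\Omega$, step 6 and \eqref{eq-g} give
\begin{equation}
\label{eq-out}
(\F_{\Theta_a})_i(x)=\G_i(x)+\frac\tau pQ_{j_i}(\sigma(s_L))+e_i(x),
\end{equation}
where $\G(x)=W_{L+1}(I-P_L)r_L+b_{L+1}$ and $e_i(x)=\frac\tau pQ_{j_i}(E_L^\top r_L/k)$. Since $|Q_j(g)|\le3\|g\|$, \eqref{eq-norms} and \eqref{eq-size} give
\begin{equation}
\label{eq-Ge}
\|\G(x)\|_\infty\le3B,\qquad|e_i(x)|\le6B/\sqrt p\le\delta/4.
\end{equation}

The identity $Q_j(s(y))=0$ holds for all $y$. If $\theta_{L-1}\notin\mathcal A_j$, then entries $j-1,j,j+1$ of $s_L$ are all nonnegative or all nonpositive, and hence $Q_j(\sigma(s_L))=0$. If $\theta_{L-1}$ is the center of $\mathcal A_j$, then entry $j$ is zero and its two neighbors are $\pm\rho_{L-1}\sin(2\pi/p)$, with opposite signs. In that case,
\begin{equation}
\label{eq-peak}
\frac\tau pQ_j(\sigma(s_L))=\frac\tau p\rho_{L-1}\sin\frac{2\pi}p\ge\frac\tau p\cdot p^2\nu\cdot\frac4p=8B.
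\end{equation}

\medskip\noindent
{\bf Property (2).} For real $z$ and $s$, both $\sigma(z+s)-\sigma(s)$ and $\sigma(z)$ lie between $0$ and $z$. So they differ by at most $|z|$, and they agree when $s=0$. Applying this entrywise, and using that $\sigma$ is $1$-Lipschitz, gives $\|r_l-x_l\|\le\|\zeta_l-z_l\|+\|z_l|_{U_l}\|$. Since also $\|P_lx_l\|\le\|z_l|_{U_l}\|$, we have
$$\|(I-P_l)r_l-x_l\|\le\|\zeta_l-z_l\|+2\big\|z_l|_{U_l}\big\|.$$
By \eqref{eq-zeta}, $\|\zeta_{l+1}-z_{l+1}\|\le\|(I-P_l)r_l-x_l\|+\|N_lg_l\|$. Starting from $\zeta_1=z_1$ and using Lemma \ref{lm-size}, we obtain
$$\|\G(x)-\F_\Theta(x)\|_\infty\le\frac{\|(I-P_L)r_L-x_L\|}{\sqrt n}\le2w(x)+\frac\delta4.$$

By step 1 and Markov's inequality, $w(x)>\delta/4$ has probability at most $20LB\tau/\delta\le\delta/2$. By step 5, $\theta_{L-1}\in\bigcup_i\mathcal A_{j_i}$ has probability at most $4m/p\le\delta/2$. Outside these two events, the middle term of \eqref{eq-out} vanishes, and the total error is at most $\delta/2+\delta/4+\delta/4=\delta$.

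\medskip\noindent
{\bf Property (3).} Given $x$ and $i$, use Lemma \ref{lm-wind} to find an $x'$ at which $\theta_{L-1}$ is the center of $\mathcal A_{j_i}$. This angle lies in none of the other chosen arcs. By \eqref{eq-out}--\eqref{eq-peak}, output $i$ at $x'$ is at least $5B-\delta/4$, and every other output is at most $3B+\delta/4$. Since $B\ge1$, the label of $x'$ is $i$.
\end{proof}

\subsection{Proof of Theorem \ref{th-2}}

\begin{proof}
(1) Put $u=\mu/(20B(L+1))$. The change in each hidden matrix has spectral norm at most $u$, and the change in each output row has norm at most $u/\sqrt n$. Fix an input in $\I^n$, and let $\wt x_l$ be the hidden outputs of $\F_{\Theta_a}$. Put $d_l=\|\wt x_l-x_l\|/\sqrt n$ for $0\le l\le L$, and let $d_{L+1}$ be the $L_\infty$ distance between the two outputs. Then $d_0=0$ and
$$d_l\le(1+u)d_{l-1}+uB+u/n\le(1+u)d_{l-1}+2uB.$$
Since $\mu\le2B$ by \eqref{eq-basic}, we get
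$$d_{L+1}\le2B\big((1+u)^{L+1}-1\big)\le2B\big(e^{\mu/(20B)}-1\big)\le\mu/5.$$
Together with \eqref{eq-basic}, this gives $\|\F_{\Theta_a}(x')-\F_\Theta(x)\|_\infty\le\mu/5+\mu/4<\mu/2$. So the label is kept.

(2) Divide a cube into $N^n$ equal closed subcubes of side $h'$. We claim that a nonconstant affine function $f$ has a zero in at most a fraction $2n/N$ of them. If $f$ has a zero in a subcube, then $|f|\le nh'\|\nabla f\|_\infty/2$ at its center. Consider a row of $N$ subcubes in the direction of an entry of $\nabla f$ of largest absolute value. The values at their centers are spaced by $h'\|\nabla f\|_\infty$. So at most $n+1\le2n$ subcubes in the row contain a zero, which proves the claim.

Starting from the support of $D_x$, subdivide every surviving cube in each of $L+2$ rounds.
\begin{itemize}
\item In round $l\le L$, the map $z_l$ is affine on each surviving cube, since all earlier pre-activations have constant signs there. Discard the subcubes in which a nonconstant entry of $z_l$ has a zero.
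\item In round $L+1$, do the same for the differences $\F_i-\F_j$. The classification is then constant on each surviving cube.
\item In round $L+2$, discard the subcubes that touch the boundary of their parent. They form a fraction at most $2n/N$.
\end{itemize}
The total probability discarded is at most $(Ln+\binom m2+1)\,2n/N\le\delta$. For each remaining point, the $L_\infty$ ball of radius $hN^{-L-2}$ lies in a cube on which the classification is constant. Such a point is therefore robust whenever it is correctly classified.
\end{proof}

\subsection{Proofs of Theorems \ref{th-3} and \ref{th-4}}

In both proofs, $\wt\F$ and $\wt J_l$ denote the perturbed network and its hidden Jacobians.

\begin{proof}[Proof of Theorem \ref{th-3}]
Since there are no biases, $\Sigma_lW_lx_{l-1}=x_l$. Let $e$ be the standard basis vector that selects the column in $C_2$. Its $L_1$ distance from $\R x_0$ is at most one, and it is positive because $J_Lx_0=x_L$. Subtract from $e$ a nearest point of $\R x_0$, and rescale the result to a vector $f_0$ with $\|f_0\|_1=1$.

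Put $f_l=J_lf_0$, and let $d_l$ be the $L_1$ distance from $f_l$ to $\R x_l$. Then $d_0=1$ and $d_L\ge\Delta$. Every $d_l$ is positive, since $f_l\in\R x_l$ would imply $f_L\in\R x_L$.

For $l\in[L]$, write $f_l=t_lx_l+d_lu_l$ with $\|u_l\|_1=1$. Both $f_l$ and $x_l$ are fixed by $\Sigma_l$, so $\Sigma_lu_l=u_l$. By the duality of $L_1$ and $L_\infty$, for $0\le l\le L$ there is a vector $v_l\perp x_l$ with $\|v_l\|_\infty\le1$ and $v_l^\top f_l=d_l$. Define
$$\wt W_l=W_l+\gamma u_lv_{l-1}^\top\qquad(l\in[L]).$$
Each entry moves by at most $\gamma$, and all pre-activations at $x$ are unchanged.

The matrix $\Sigma_l\wt W_l$ maps $x_{l-1}$ to $x_l$. It maps $f_{l-1}$ to $f_l+\gamma d_{l-1}u_l$, which is $(1+\gamma d_{l-1}/d_l)f_l$ plus a multiple of $x_l$. Therefore
$$v_L^\top\wt J_Lf_0=d_L\prod_{l=1}^L\Big(1+\gamma\frac{d_{l-1}}{d_l}\Big)\ge d_L\big(1+\gamma d_L^{-1/L}\big)^L\ge(\Delta^{1/L}+\gamma)^L.$$
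The first inequality is Jensen's inequality for the convex function $t\mapsto\log(1+\gamma e^t)$.

Let $j$ attain the minimum in $R(\F_\Theta,x)$. Add $\pm\gamma v_L^\top$ to row $l_x$ of $W_{L+1}$, and add the opposite vector to row $j$. The output at $x$ is unchanged. Since $\|f_0\|\le1$, one of the two signs gives
$$\|\nabla\wt\F_{l_x}(x)-\nabla\wt\F_j(x)\|\ge2\gamma(\Delta^{1/L}+\gamma)^L.$$
By $C_1$, the same norm for $\F_\Theta$ is at most $2\sqrt A$. This gives the first bound of the theorem. The second follows from $(\Delta^{1/L}+\gamma)^L\ge\min\{\Delta,1\}(1+\gamma)^L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-4}]
By $C_4$, for $l\in[L-1]$ there is a $v_l$ with $\|v_l\|_\infty=1$ that is orthogonal to $x_l$ for all $x\in S$. Let $u_2,\ldots,u_L$ be independent and uniform in $\{-1,1\}^n$. Keep $W_1$ and $W_{L+1}$, and put
$$\wt W_l=W_l+\gamma u_lv_{l-1}^\top\qquad(2\le l\le L).$$
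For every choice of signs, the pre-activations and the outputs on $S$ are unchanged.

Fix $x\in S$. Let $\Phi_{l,i}=\Sigma_lW_l\cdots\Sigma_{i+1}W_{i+1}$, with $\Phi_{l,l}=I$. Unrolling $\wt J_l=\Sigma_l\wt W_l\wt J_{l-1}$ gives
$$\wt J_l=J_l+\gamma\sum_{i=2}^l\Phi_{l,i}\Sigma_iu_i\,v_{i-1}^\top\wt J_{i-1}.$$
The matrix $\wt J_{i-1}$ depends only on $u_2,\ldots,u_{i-1}$, so the cross terms in the second moment vanish. Put $a_l=\E_u\|v_l^\top\wt J_l\|^2$. For every fixed $\xi\in\R^n$, we obtain
\begin{equation}
\label{eq-moment}
\E_u\|\xi^\top\wt J_l\|^2=\|\xi^\top J_l\|^2+\gamma^2\sum_{i=2}^l\|\xi^\top\Phi_{l,i}\Sigma_i\|^2a_{i-1}.
\end{equation}

Since $J_l=\Phi_{l,i}\Sigma_iJ_i$, we have $\|v_l^\top\Phi_{l,i}\Sigma_i\|\ge\|v_l^\top J_l\|/H$. Put $Z_l=1+\gamma^2H^{-2}\sum_{i=1}^la_i$, with $Z_0=1$. Then \eqref{eq-moment} with $\xi=v_l$ gives
$$a_l\ge\|v_l^\top J_l\|^2Z_{l-1}.$$

Call $l\in[L-1]$ \emph{good} for $x$ if $\|v_l^\top J_l\|\ge d$ and the event in $C_2$ holds at layer $l+1$. Let $N(x)$ be the number of good indices. By $C_2$ and $C_3$, $\E_xN(x)\ge\chi(L-1)$. Put $\lambda=\gamma^2d^2/H^2$. At a good index, $a_l\ge d^2Z_{l-1}$ and $Z_l\ge(1+\lambda)Z_{l-1}$. Since $Z_l$ is nondecreasing, the $t$-th good index satisfies $a_l\ge d^2(1+\lambda)^{t-1}$.

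Let $j\ne l_x$ maximize $\|\nabla\F_{l_x}(x)-\nabla\F_j(x)\|$, and let $\xi^\top$ be the difference of rows $l_x$ and $j$ of $W_{L+1}$. For a good $l$, conditions $C_2$ and $C_4$ give $\|\xi^\top\Phi_{L,l+1}\Sigma_{l+1}\|^2\ge n_+c^2$. By \eqref{eq-moment},
$$\E_u\|\xi^\top\wt J_L\|^2-\|\xi^\top J_L\|^2\ge\gamma^2n_+c^2d^2\sum_{t=1}^{N(x)}(1+\lambda)^{t-1}=n_+c^2H^2\big[(1+\lambda)^{N(x)}-1\big].$$
By Jensen's inequality, the average of the right side over $x$ is at least $\Xi$. Hence some choice of signs increases the denominator of $R(\F,D_x)$ in \eqref{eq-R} by at least $\Xi$. The numerator is unchanged, and the original denominator is at most $4A$ by $C_1$. The stated bound follows.
\end{proof}

\section{Conclusion}

Adversarial parameters for wide DNNs need neither low-dimensional samples nor nondegenerate weights. For every sufficiently wide normalized network, a change of order $1/n$ in each weight almost preserves the outputs on a given distribution, and it puts every label exponentially close to every input away from the origin. A smaller constant multiple of $1/n$ preserves robustness at all samples with a given margin. In the setting of Yu, Wang, and Gao, the linearized measures can be made exponentially small with no loss of accuracy, provided in the distributional case that the hidden Jacobians stay bounded.

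Two questions remain open. One is whether Theorem \ref{th-1} holds at practical widths, with the product of the layer norms replaced by a quantity measured on the samples. The other is the best exponent of the radius, which lies between those of Corollary \ref{cor-2}(b) and Theorem \ref{th-2}(2).

\end{document}
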